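# Triply Exponential Overshoot in Dynamic Feedback Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient flow of a convex function never moves away from a minimizer. We ask how much of this property survives when the flow is closed around a stable linear plant, with a gain below the stability bound of Menta, Hauswirth, Bolognani, Hug and Dörfler. We keep their hypotheses, which bound the sensitivity of the feedback to the state but no other curvature of the cost. We also assume a convex steady-state cost and a plant that starts at steady state. For $p$ identical first-order lags and any fixed fraction of the certified gain, the worst-case overshoot of the input is $\exp\exp(2^{p+O(\log p)})$. To keep it at most 2, it is necessary and sufficient to reduce the gain by a factor $2^{\Theta(p)}$. Both statements follow from bounds for general stable linear plants. The costs in the lower bound can be taken strongly convex, but they are extremely ill-conditioned.

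## I. Introduction

This paper concerns the transient of a gradient controller that steers a plant to an optimal steady state. Such a controller applies all of its intermediate points to the physical system. It therefore matters how far the input strays from the optimum before it converges.

For an infinitely fast plant and a convex cost, the closed loop is a gradient flow, and the distance to every minimizer is non-increasing. Menta et al. [1] replaced the static plant by a stable linear time-invariant (LTI) system and proved convergence for all gains below an explicit value $\epsilon^\star$. Their bound does not involve the dimension, and the cost enters only through one partial Lipschitz constant. Related results treat nonlinear plants [2], use matrix inequalities [3], contraction [4] or operator theory [5], or trade the gain restriction for strong convexity [6]. Where these works estimate the transient, the estimate depends on quantities such as the strong convexity or contraction rate of the particular problem.

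We determine how far the result of [1] can be strengthened to a transient guarantee that holds uniformly over convex costs. Such a guarantee exists, but it can be triply exponential in the number $p$ of inputs. For first-order lags our upper and lower bounds agree to leading order in the top exponent. With 54 lags and the gain $\epsilon^\star/2$, a strongly convex cost can drive the input more than $10^{100}$ times farther from the optimizer than it started. On these plants, convergence needs a time-scale separation that is independent of $p$, whereas a uniformly small overshoot needs one that is exponential in $p$.

The effect differs from high-gain peaking [7] and from the transient growth of momentum methods [8], since our controller has a small gain and no momentum. The closest techniques come from self-contracted curves. We use the mean-width argument of [9], [10], helices as in [11], and the idea of realizing a curve by convex extension from [12]. We also recall unpublished work of Angel, Bubeck, Merchán Rodríguez and Nazarov that bounds the maximal length of self-contracted curves above and below by exponentials in the dimension. We claim no novelty for the two singly exponential estimates of that kind used below (Step 1 of Lemma 1 and inequality (11)). Self-contracted curves never move away from their limit. Our construction converts a small plant lag into outward motion, in such a way that each further input roughly squares the logarithm of the overshoot.

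Section II defines the overshoot. Section III states and proves the bounds. Section IV evaluates them for first-order actuators and explains their scope.

## II. Problem Statement

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced norms, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the sum and maximum norms. Jacobians are denoted by $\partial$. A dot is a time derivative, and a prime on a curve is a derivative in its parameter $s$. Smooth means $C^\infty$.

### B. Physical System

The plant is
$$\dot x=Ax+Bu+Qw,$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^p$ and a fixed disturbance $w$.

**Assumption 1.** We have $B\ne0$, and $P\succ0$ satisfies $A^TP+PA\preceq-I$.

Put $H:=-A^{-1}B$, $R:=-A^{-1}Q$ and $\beta:=\|PH\|$. The deviation from steady state, $z:=x-Hu-Rw$, obeys $\dot z=Az-H\dot u$. A ramp input thus produces the asymptotic lag $z=F\dot u$, where $F:=A^{-1}H$. We measure the lag by
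$$\sigma:=\text{second largest singular value of }F,\qquad \tau:=\int_0^\infty\|e^{At}H\|\,dt .$$
If $\operatorname{rank}B\ge2$, then $\sigma>0$. Moreover $\|F\|\le2\beta$, because $y=Fv$ satisfies $\|y\|^2\le-2y^TPAy=-2y^TPHv$.

### C. Steady-state Optimization and Gradient Feedback

Given a cost $\Phi(x,u)$, define
$$\Psi(z,u):=\Phi(z+Hu+Rw,u),\qquad V:=\Psi(0,\cdot),\qquad \psi:=\nabla_u\Psi .$$
The goal is to minimize the steady-state cost $V$. The signal $\psi=[H^T\ \ I]\nabla\Phi$ is the feedback used in [1]. Prescribing $\Psi$ is equivalent to prescribing $\Phi$. Fix $\ell>0$.

**Assumption 2.** The cost $\Phi$ is continuously differentiable, $V$ is convex with compact sublevel sets, and
$$\|\psi(z_1,u)-\psi(z_2,u)\|\le\ell\|z_1-z_2\|\qquad\text{for all }z_1,z_2,u. \tag{1}$$

This is the cost class of [1], restricted to convex $V$. The closed loop is
$$\dot u=-\epsilon\psi(z,u),\qquad \dot z=Az+\epsilon H\psi(z,u). \tag{2}$$
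By [1, Theorem 1], it converges to the set of minimizers if $0<\epsilon<\epsilon^\star:=1/(2\ell\beta)$. We write $\theta:=\epsilon/\epsilon^\star$ and $\delta:=\epsilon\ell\sigma$, so that $\delta\le\theta$.

### D. Worst-case Overshoot

For a given plant and given $\epsilon$ and $\ell$, let
$$\Gamma:=\sup\frac{\|u(t)-u^\star\|}{\|u(0)-u^\star\|}.$$
The supremum runs over all costs satisfying Assumption 2, all minimizers $u^\star$ of $V$, all solutions of (2) with $z(0)=0$ and $u(0)\ne u^\star$, and all $t\ge0$. For the ideal flow $\dot u=-\epsilon\nabla V(u)$, the corresponding number is 1.

## III. Overshoot Analysis of the Gradient Feedback

Our main result is the following lower bound.

**Theorem 1.** *Let Assumption 1 hold, let $\operatorname{rank}B\ge2$, and let $0<\epsilon<\epsilon^\star$. Define*
$$k:=\Big\lceil2\log_{5/3}\frac{16\sqrt p}{\delta}\Big\rceil,\qquad m:=\max\Big\{\lfloor p/2\rfloor-k-1,\ \ p-2k-2\lceil\log_2(4p)\rceil-6\Big\}.$$
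*If $m\ge0$, then*
$$\ln\Gamma\ \ge\ (3/5)^{k/2}\,2^{2^m}. \tag{3}$$
*The bound remains valid if the costs are further restricted in either one of the following ways:*

*(a) $\Phi$ is strongly convex in $(x,u)$ and has a Lipschitz gradient, with no prescribed constant;*

*(b) $V$ is strongly convex and $\nabla\Phi$ is Lipschitz with constant $C_0\ell(1+\|H\|)^2$, where $C_0$ is an absolute constant.*

Here $m=p-O(\log(p/\delta))$. Halving the gain therefore has the same effect on $m$ as removing a bounded number of inputs. The second theorem limits the overshoot from above.

**Theorem 2.** *Let Assumption 1 hold and let $0<\epsilon<\epsilon^\star$. Then*
$$\ln\Gamma\le(Kp)^{2^{p+2}},$$
*where $K$ depends only on $\epsilon,\ell,\beta,\|A\|,\|H\|,\|P\|$. If moreover $\epsilon\ell\tau\le8^{-p}/12$, then $\Gamma\le2$.*

We prove Theorem 1 in three parts. We construct a curve that moves far from the origin, find a convex function for which it is nearly a gradient curve, and let the plant lag supply the missing part of its velocity. The two claims of Theorem 2 are proved afterwards.

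### Proof of Theorem 1: An Escaping Curve

Put $b:=2(3/5)^{k/2}$ and $N:=2^{2^m}$. Then $b\sqrt p\le\delta/8<1/8$, and the right side of (3) is $bN/2$. Since $k\ge11$ and $m\ge0$, we have $p\ge24$.

**Lemma 1.** *There are $S,\eta>0$ and smooth $\mathbb R^p$-valued functions $\bar u,D$ on a neighborhood of $[0,S]$ such that, for $0\le s\le s+h\le S$:*

*(i) $\langle D(s),\bar u(s+h)-\bar u(s)\rangle\ge\eta h$ and $\langle D(s),\bar u(s)\rangle\le-\eta$;*

*(ii) $E:=(D-\bar u')/\epsilon$ is orthogonal to $\bar u'$, and $\|E\|<\frac\ell2\|F\bar u'\|$;*

*(iii) $\|\bar u(S)\|\ge e^{bN/2}\|\bar u(0)\|$.*

*Proof.* Use an orthonormal basis that begins with two leading right singular vectors of $F$. We build a smooth curve $\gamma$ and a field $d$ on $\mathbb R$ by appending coordinates. Each new block of coordinates adds a term to
$$G(s,h):=\langle d(s),\gamma(s+h)-\gamma(s)\rangle .$$
We say that $(\gamma,d)$ has *horizon* $T$ and *deficit* $\Delta$ if, for all $s$, we have $G\ge0$ for $0\le h\le T$ and $G\ge-\Delta$ for all $h\ge0$. This implies $G\ge-\Delta h/T$. Steps 1–3 produce a bounded curve with
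$$\Delta/T\le b^2/(2N). \tag{4}$$

*Step 1: circles with tangential field.* For $i=0,\dots,k-1$, append $r_i(\cos\omega_is,\sin\omega_is)$ to $\gamma$ and its derivative to $d$, where $\omega_i=\pi/(6\cdot5^i)$ and $r_i^2\omega_i=2\cdot3^i$.

This adds $2\cdot3^i\sin\omega_ih$ to $G$. The term is nonnegative on $[0,5^i]$, at least $3^i$ on $[5^i,5^{i+1}]$, and always at least $-2\cdot3^i$. The empty pair has horizon 1 and deficit 1, so induction gives $T=5^k$ and $\Delta=3^k$. The squared speeds of the circles are $\frac\pi3(3/5)^i$. The first exceeds 1, and their sum is less than 3.

*Step 2: squaring with two coordinates.* Put $T_+:=b^2T^2/(2\Delta)$ and $\omega:=\pi/T_+$. Append $\frac b\omega(\cos\omega s,\sin\omega s)$ to $\gamma$ and $-b(\cos\omega s,\sin\omega s)$ to $d$. The new term in $G$ is nonnegative, and for $T\le h\le T_+$ it equals
$$\frac{b^2}{\omega}(1-\cos\omega h)\ge\frac{2b^2h^2}{\pi T_+}\ge\frac{4\Delta}{\pi}>\Delta .$$
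The horizon thus becomes $T_+$ and the deficit is unchanged. In other words, the quantity $b^2T/(2\Delta)$ is squared. It equals 2 after Step 1, and hence $2^{2^j}$ after $j$ repetitions.

If $m=\lfloor p/2\rfloor-k-1$, take $j=m$. Then (4) holds and we skip Step 3. Otherwise take $j=\lceil\log_2(4p)\rceil$.

*Step 3: squaring with one coordinate.* Replacing $\gamma(s),d(s)$ by $c\gamma(s/c),d(s/c)$ multiplies $T$ and $\Delta$ by $c$ and preserves speeds. We may therefore assume that the horizon is $T_0=28$. Define
$$q:=\frac{b^2}{32p\Delta}=\frac{2^{2^j}}{448p}\ge4^p,\qquad T_i:=qT_{i-1}^2\quad(1\le i\le m).$$
Fix a smooth probability density that is bounded by 1 and supported in $(-1,1)$. For $i\le m$, let $y_i$ be its convolution with the triangular wave $\operatorname{dist}(s,2T_i\mathbb Z)$.

A triangular wave retraces its values, so we record the directions of all waves in the label
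$$\kappa(s):=\sum_{i=1}^m2^{-i}\big(\lfloor s/T_i\rfloor\bmod2\big)\in[0,1].$$
For $r=1,2,3$, sample $\kappa$ at the points of $6\mathbb Z+2r$, hold each value until the next sample, and convolve with the same density. Call the result $y_{m+r}$. At any $s$, at most one of these three functions differs from its held value.

Set $L_i=T_i$ for $i\le m$ and $L_i=1$ for $i>m$. Then $0\le y_i\le L_i$ and $|y_i'|\le1$ for all $i\le m+3$. Append the $m+4$ coordinates
$$b\Big((y_i)_i,\ \frac1{2p}\sum_i\frac{y_i^2}{L_i}\Big)\ \text{ to }\gamma,\qquad b\Big(\Big(-\frac{y_i}{pL_i}\Big)_i,\ 1\Big)\ \text{ to }d .$$
They add to $G$ the nonnegative term
$$\frac{b^2}{2p}\sum_i\frac{(y_i(s+h)-y_i(s))^2}{L_i}. \tag{5}$$
We claim that (5) is at least $\Delta$ whenever $T_{i-1}\le h\le T_i$ for some $1\le i\le m$.

Suppose first that the values of the unsmoothed $i$-th wave at $s$ and $s+h$ differ by at least $h/2$. Then those of $y_i$ differ by at least $h/2-2\ge T_{i-1}/4$. Hence (5) is at least $b^2/(32pq)=\Delta$.

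Otherwise the wave has a corner at some $t\in T_i\mathbb Z$ with $h/4<t-s<3h/4$. Since $h/4\ge7$,
$$[s-6,s]\subset(t-T_i,t),\qquad[s+h-6,s+h]\subset(t,t+T_i).$$
Some $y_{m+r}$ equals its held value at both $s$ and $s+h$. These two values differ in the $i$-th binary digit, and so by at least $2^{-m}$. Hence (5) is at least $16q4^{-m}\Delta\ge\Delta$.

This proves the claim, and the horizon is now $T_m$. As $qT_m=(28q)^{2^m}\ge N$, we obtain (4).

*Step 4: lifting to a cone.* At most $p-2$ coordinates have been used. Put $a:=b/N$, and append $as$ to $\gamma$ and $b$ to $d$. By (4), we now have $G(s,h)\ge abh/2$ for all $h\ge0$. In every coordinate appended after Step 1, both $\gamma'$ and $d$ are bounded by $b$. Therefore $\|d-\gamma'\|\le2b\sqrt p$ and $\|d\|\le2$.

Choose $S$ so that $aS$ exceeds the supremum of the norm of the bounded part of $\gamma$. Put $Y:=2aS/b$ and $\lambda:=b/Y$. Then $\|\gamma\|\le bY$ on $[0,S]$, $\|\gamma(S)\|\ge\|\gamma(0)\|$, and $\lambda S=bN/2$. Padding with zeros if necessary, define
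$$\bar u:=e^{\lambda s}(\gamma,\,Y),\qquad D_0:=e^{\lambda s}\Big(d,\ -\frac{\langle d,\gamma\rangle}Y-\frac a4\Big).$$
Property (iii) follows. Next,
$$\langle D_0(s),\bar u(s+h)\rangle=e^{\lambda(2s+h)}\big(G(s,h)-aY/4\big).$$
Hence $\langle D_0(s),\bar u(s)\rangle\le-aY/4$, and
$$\langle D_0(s),\bar u(s+h)-\bar u(s)\rangle=e^{\lambda(2s+h)}\Big(G(s,h)-\frac{aY}4(1-e^{-\lambda h})\Big)\ge\frac{abh}4 .$$
So (i) holds for $D_0$.

We have $\bar u'=e^{\lambda s}(\gamma'+\lambda\gamma,b)$. The first two coordinates of this vector have norm at least $e^{\lambda s}$. Thus $\|\bar u'\|\ge e^{\lambda s}$ and $\|F\bar u'\|\ge\sigma e^{\lambda s}$. Also,
$$e^{-\lambda s}\|D_0-\bar u'\|\le2b\sqrt p+b^2+2b+\tfrac b4+b\le3b\sqrt p\le\tfrac38\delta .$$
The angle $\alpha$ between $D_0$ and $\bar u'$ is therefore acute, with $\sin\alpha\le3/8$.

Set $D:=D_0\|\bar u'\|^2/\langle D_0,\bar u'\rangle$. This positive rescaling preserves (i) for some $\eta>0$, and it makes $D-\bar u'$ orthogonal to $\bar u'$. Finally,
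$$\|D-\bar u'\|=\|\bar u'\|\tan\alpha\le\frac{\|D_0-\bar u'\|}{\cos\alpha}<\frac\delta2e^{\lambda s}\le\frac{\epsilon\ell}2\|F\bar u'\|,$$
which proves (ii). ∎

### Proof of Theorem 1: A Convex Potential

We use the following result [13, Theorem 2.4].

**Theorem (Convex extension).** *Let $X\subset\mathbb R^p$, $f:X\to\mathbb R$ and $g:X\to\mathbb R^p$. Suppose that for some $L>0$ and all $x,y\in X$,*
$$f(x)-f(y)-\langle g(y),x-y\rangle\ge\tfrac1{2L}\|g(x)-g(y)\|^2 .$$
*Then $f$ extends to a convex function on $\mathbb R^p$ whose gradient is $L$-Lipschitz and equals $g$ on $X$.*

We call the left side the *gap* from $y$ to $x$.

**Lemma 2.** *For every sufficiently large $\Lambda$, there is a strongly convex $U:\mathbb R^p\to\mathbb R$ with Lipschitz gradient such that $\nabla U(0)=0$ and*
$$\nabla U(\bar u(s))=-e^{-\Lambda s}D(s)/\epsilon\qquad(0\le s\le S).$$

*Proof.* By (i), the curve $\bar u$ is injective and avoids the origin, and $v:=\langle D,\bar u'\rangle\ge\eta$. Prescribe value 0 and gradient 0 at the origin. At $\bar u(s)$, prescribe
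$$f(s):=\frac{e^{-\Lambda S}}\Lambda+\int_s^Se^{-\Lambda r}v(r)\,dr,\qquad g(s):=-e^{-\Lambda s}D(s).$$
Below, $C$ is a large constant independent of $\Lambda$. We have $0<f(s)\le Ce^{-\Lambda s}/\Lambda$. The gap $\mathcal B(s,t)$ from $\bar u(s)$ to $\bar u(t)$ satisfies
$$e^{\Lambda s}\mathcal B(s,t)=\int_s^t\Big[(1-e^{-\Lambda(r-s)})v(r)+\langle D(s)-D(r),\bar u'(r)\rangle\Big]dr .$$
With $h=|t-s|$, the second term contributes at least $-Ch^2$. Put $h_0:=\eta/(4C+4)$ and take $\Lambda\ge1/h_0$ large. There are three cases.

- If $t<s$, then $e^{\Lambda s}\mathcal B\ge(\eta\Lambda/2-C)h^2\ge h^2$.
- If $s<t\le s+h_0$, we use $1-e^{-\Lambda r}\ge r/(2h_0)$ on $[0,h_0]$. This gives $e^{\Lambda s}\mathcal B\ge(\eta/(4h_0)-C)h^2=h^2$.
- If $t>s+h_0$, then (i) and the definition of the gap give $e^{\Lambda s}\mathcal B\ge\eta h-C/\Lambda\ge\eta h/2$.

The gap from the origin to $\bar u(s)$ is $f(s)>0$. The reverse gap is at least $e^{-\Lambda s}(\eta-C/\Lambda)>0$, again by (i).

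Since $\bar u$ and $g$ are Lipschitz on $[0,S]$, there is $\mu>0$ such that the gap between any two data points $x,y$ is at least $\mu(\|x-y\|^2+\|g(x)-g(y)\|^2)$. The data therefore satisfy the extension condition, for some $L$, even after we subtract the values and gradients of $\frac\mu2\|\cdot\|^2$. We extend, add this quadratic back, and divide by $\epsilon$. ∎

### Proof of Theorem 1: Realization in Closed Loop

We will traverse $\bar u$ at the speed $\dot s=\nu e^{-\Lambda s}$, where $\nu>0$ is small. The expected lag is then $\nu\bar\zeta(s)$, with
$$\bar\zeta(s):=e^{-\Lambda s}F\bar u'(s).$$

**Lemma 3.** *Fix a sufficiently large $\Lambda$. For each of the classes (a) and (b) and all small $\nu>0$, there is a cost in that class that satisfies Assumption 2, has $V=\nu U$, and has the following properties. The map $\psi_0(\zeta,u):=\psi(\nu\zeta,u)/\nu$ satisfies*
$$\psi_0(\bar\zeta(s),\bar u(s))=-e^{-\Lambda s}\bar u'(s)/\epsilon, \tag{6}$$
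*and $\psi_0(\bar\zeta(s),\cdot)$ is Lipschitz, uniformly in $s\in[0,S]$ and $\nu$.*

*Proof.* By Lemma 2, identity (6) holds if $\psi_0-\nabla U$ equals $e^{-\Lambda s}E(s)$ at $(\bar\zeta(s),\bar u(s))$.

Fix a smooth radial map $\chi$ that is 1-Lipschitz, equals the identity on the unit ball, and vanishes outside the ball of radius 4. We use the same radial profile in every dimension, so $\|\partial^2\chi\|$ is bounded by an absolute constant. Put $\chi_r(y):=r\chi(y/r)$ and $\varsigma(s):=\|F\bar u'(s)\|>0$.

*Class (a).* For large $\Lambda$, the function $\rho(s):=\|\bar\zeta(s)\|=e^{-\Lambda s}\varsigma(s)$ has negative derivative. The size of the lag thus identifies $s$. Define $\Xi$ on $[\rho(S),\rho(0)]$ by $\Xi(\rho(s)):=e^{-\Lambda s}E(s)$. By (ii), for large $\Lambda$,
$$\|\Xi(\rho)\|<\frac{\ell\rho}2,\qquad\Big\|\frac{d\Xi}{d\rho}\Big\|=\frac{\|\Lambda E-E'\|}{\Lambda\varsigma-\varsigma'}<\ell .$$
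Hence $\Xi$ extends to a smooth $\ell$-Lipschitz map on $[0,\infty)$ that vanishes near 0 and is eventually constant. Set
$$\Psi_0(\zeta,u):=U(u)+\langle\Xi(\|\zeta\|),\chi_r(u)\rangle+C_1\|\zeta\|^2,\qquad\Psi(z,u):=\nu\Psi_0(z/\nu,u).$$
The middle term of $\Psi_0$ has a bounded Hessian, whose $uu$-block is $O(1/r)$. Choose $r\ge\max\|\bar u\|$ so large that the norm of this block is at most half the strong convexity modulus of $U$. By a Schur complement, $\Psi_0$ is then strongly convex for large $C_1$, and its gradient is Lipschitz. The map
$$\psi_0=\nabla U(u)+\partial\chi_r(u)^T\,\Xi(\|\zeta\|)$$
is independent of $\nu$, Lipschitz in $u$, and $\ell$-Lipschitz in $\zeta$. It satisfies (6).

*Class (b).* Put $\Theta(s):=F\bar u'(s)E(s)^T/\varsigma(s)^2$. By (ii), $\|\Theta\|<\ell/2$. Cut $\Theta$ off smoothly just outside $[0,S]$, keeping this bound.

The arc $\bar u$ is embedded on a slightly longer interval. On a tubular neighborhood of it, write $u=\bar u(s)+y$ with $y\perp\bar u'(s)$. For small $r$, the map $M(u):=\Theta(s)\chi_r(y)$, extended by zero, is smooth.

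On the arc, $\partial y$ is the orthogonal projection onto $\bar u'(s)^\perp$. Since $E\perp\bar u'$, this gives $\partial M(\bar u(s))=\Theta(s)$ for $s\in[0,S]$. It also gives $\|\partial y\|\le1+O(r)$ on the support of $M$. For small $r$ we therefore have
$$\|M\|\le2\ell r,\qquad\|\partial M\|\le\ell/2+O(r)\le\ell,\qquad\|\partial^2M\|\le C_2\ell/r,$$
with an absolute constant $C_2$. Set
$$\Psi(z,u):=\nu U(u)+\langle\chi_r(z),M(u)\rangle .$$
Then (1) holds, and each Hessian block of the second term is bounded by an absolute multiple of $\ell$. For small $\nu$, the map $\nu\nabla U$ is $\ell$-Lipschitz. The change of variables from $(z,u)$ to $(x,u)$ costs a factor of at most $(1+\|H\|)^2$, so $\Phi$ is in class (b). Finally, for small $\nu$,
$$\psi_0(\bar\zeta,u)=\nabla U(u)+\partial M(u)^T\bar\zeta,\qquad\Theta^T\bar\zeta=e^{-\Lambda s}E,$$
which gives the remaining claims. ∎

Take one of these costs and start (2) at $u(0)=\bar u(0)$, $z(0)=0$. Put $\zeta:=z/\nu$, and change time by $\dot s=\nu e^{-\Lambda s}$, $s(0)=0$. Let $\tilde u:=u-\bar u$, $\tilde\zeta:=\zeta-\bar\zeta$ and $\tilde\psi:=\psi_0(\zeta,u)-\psi_0(\bar\zeta,\bar u)$. By (6) and $AF=H$,
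$$\tilde u'=-\epsilon e^{\Lambda s}\tilde\psi,\qquad\nu\tilde\zeta'=e^{\Lambda s}(A\tilde\zeta+\epsilon H\tilde\psi)-\nu\bar\zeta' .$$
From here on, the constants $C_3,C_4,C_5$ are independent of $\nu$. Lemma 3 and (1) give $\|\tilde\psi\|\le\ell\|\tilde\zeta\|+C_3\|\tilde u\|$. Since $2\epsilon\ell\beta=\theta<1$, the function $J:=\|\tilde u\|^2+\nu\tilde\zeta^TP\tilde\zeta$ satisfies, on $[0,S]$,
$$J'\le-(1-\theta)\|\tilde\zeta\|^2+C_4\big(\|\tilde u\|^2+\|\tilde u\|\|\tilde\zeta\|+\nu\|\tilde\zeta\|\big)\le C_5(J+\nu^2).$$
As $J(0)=O(\nu)$, Grönwall's inequality yields $\|\tilde u(S)\|=O(\sqrt\nu)$. The minimizer of $V$ is $u^\star=0$. Letting $\nu\to0$ and using (iii) completes the proof of Theorem 1. ∎

### Proof of Theorem 2: Gains Below $\epsilon^\star$

We begin with an estimate for finite sequences. Its proof combines Riesz's rising-sun argument with an induction on the dimension. Auxiliary symbols from the previous proof are no longer in use.

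**Lemma 4.** *Let $y_0,\dots,y_N\in\mathbb R^d$ satisfy $\|y_j\|_1\le1$, let $\lambda_j\ge\|y_{j+1}-y_j\|_1$, and let $c>0$. Suppose that for each $j<N$ there is $v\in[-1,1]^d$ with $\langle v,y_j-y_l\rangle\ge c\lambda_j$ for all $l>j$. Then $L:=\sum_j\lambda_j\le(64d/c)^{2^d}$.*

*Proof.* Assume $L>0$. Define the concave functions $f_j(v):=\min_{l>j}\langle v,y_j-y_l\rangle$. A *$q$-slice* is a subset $C$ of $[-1,1]^d$ obtained by fixing $d-q$ coordinates. Its *mass* is
$$\mu(C):=\sum_{j<N}\max_{v\in C}f_j(v)_+ .$$
Let $\mu_q$ be the supremum of the masses of all $q$-slices. By hypothesis, $\mu_d\ge cL$. For fixed $v$, the terms
$$f_j(v)_+=\max_{l\ge j}\langle v,y_l\rangle-\max_{l>j}\langle v,y_l\rangle$$
telescope, so $\mu_0\le2$. It suffices to prove
$$\mu_q^2\le64dL\,\mu_{q-1}\qquad(1\le q\le d), \tag{7}$$
because iterating (7) gives $(c/(64d))^{2^d}\le2/(64dL)$.

Fix a $q$-slice $C$ of mass $\mu>0$. If $f_j\le0$ on $C$, then deleting $y_j$ leaves the other functions unchanged on $C$. After such deletions and relabeling, there are $v_j\in C$ with $a_j:=f_j(v_j)>0$ and $\sum_ja_j=\mu$. The steps $h_j:=\|y_{j+1}-y_j\|_1$ satisfy $a_j\le h_j$ and $\sum_jh_j\le L$. Put $r:=\mu/(8L)\le1/8$.

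Call $i<N$ *good* if
$$\sum_{j=i}^{l-1}a_j\ge4r\sum_{j=i}^{l-1}h_j\qquad\text{for all }i<l\le N.$$
Scanning from the left, we can cover all other indices by disjoint intervals on which this inequality fails. Hence $\sum_{i\text{ good}}a_i\ge\mu-4rL=\mu/2$.

Let $i$ be good, and let $k>i$ be the first index with $\|v_k-v_i\|_\infty>r$. If there is none, take $k=N$ and let $v_N$ be any point of $C$ with this property. Choose $v=(1-t)v_{k-1}+tv_k$ with $t\in[0,1]$ and $\|v-v_i\|_\infty=r$. For $i\le j<k$ we have $\|v-v_j\|_\infty\le2r$, and so
$$\langle v,y_j-y_{j+1}\rangle\ge a_j-2rh_j .$$
For $l\ge k$ we have
$$\begin{aligned}\langle v,y_{k-1}-y_l\rangle={}&(1-t)\langle v_{k-1},y_{k-1}-y_l\rangle+t\langle v_{k-1},y_{k-1}-y_k\rangle\\&+t\langle v_k,y_k-y_l\rangle+\langle v-v_{k-1},y_{k-1}-y_k\rangle\\ \ge{}&a_{k-1}-2rh_{k-1}.\end{aligned}$$
Summing and using that $i$ is good, we find for every $l>i$ that
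$$\langle v,y_i-y_l\rangle\ge\sum_{j=i}^{\min(k,l)-1}(a_j-2rh_j)\ge a_i/2 .$$

By concavity, $f_i\ge a_i/2$ on the segment from $v_i$ to $v$. Along this segment, some free coordinate of $C$ sweeps an interval of length $r$. Let $C_{\alpha,t}$ be the slice obtained by fixing the free coordinate $\alpha$ at the value $t$. Then
$$2d\,\mu_{q-1}\ge\sum_\alpha\int_{-1}^1\mu(C_{\alpha,t})\,dt\ge\sum_{i\text{ good}}\frac{ra_i}2\ge\frac{\mu^2}{32L}.$$
This proves (7). ∎

The next lemma undoes the cone lift of Lemma 1, at the price of one more exponential.

**Lemma 5.** *Let $Z:\mathbb R^d\to\mathbb R$ be convex and continuously differentiable, with a minimizer $\xi^\star$. Let $\xi:[0,T]\to\mathbb R^d$ be Lipschitz with $\nabla Z(\xi)\ne0$ throughout. Suppose that, for some $c>0$ and almost all $t$,*
$$\tfrac d{dt}Z(\xi)\le-c\|\nabla Z(\xi)\|\,\|\dot\xi\| . \tag{8}$$
*Then $\|\xi(T)-\xi^\star\|\le\|\xi(0)-\xi^\star\|\exp\big((256d^{3/2}/c)^{2^d}\big)$.*

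*Proof.* Assume $\xi^\star=0$. Choose $0=t_0<\dots<t_N=T$ so that $\|\nabla Z(\xi)\|$ varies by at most a factor 2 on each subinterval. Put
$$\xi_j:=\xi(t_j),\qquad v_j:=\frac{\nabla Z(\xi_j)}{\|\nabla Z(\xi_j)\|},\qquad s_j:=\|\xi_0\|+\int_0^{t_j}\|\dot\xi\|\,dt\ \ge\|\xi_j\| .$$
Convexity and (8) give, for $l>j$,
$$\langle v_j,\xi_l\rangle\le\langle v_j,\xi_j\rangle-\tfrac c2(s_{j+1}-s_j).$$
The same holds with the minimizer 0 in place of $\xi_l$, so the right side is nonnegative. We may therefore divide the left side by $s_l$ and the right side by $s_j\le s_l$.

Set $y_j:=\xi_j/(\sqrt d\,s_j)$ and $\lambda_j:=2(s_{j+1}-s_j)/s_j$. Then $\|y_j\|_1\le1$ and $\|y_{j+1}-y_j\|_1\le\lambda_j$, and Lemma 4 applies with the constant $c/(4\sqrt d)$. The claim follows from $\ln(s_N/s_0)\le\sum_j\lambda_j$. ∎

We apply Lemma 5 to a LaSalle function of the form used in [1]. Let
$$\xi:=\big(u,\sqrt{z^TPz}\big)\in\mathbb R^{p+1},\qquad Z(u,\rho):=V(u)+\frac\ell{2\beta}\rho^2,\qquad\mathcal D:=\epsilon\|\psi\|^2+\frac\ell{2\beta}\|z\|^2 .$$
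Since $\|\psi-\nabla V\|\le\ell\|z\|$, along (2) we have
$$\tfrac d{dt}Z(\xi)\le-\mathcal D+2\epsilon\ell\|z\|\|\psi\|\le-(1-\sqrt\theta)\,\mathcal D . \tag{9}$$
Moreover,
$$\|\nabla Z(\xi)\|\le\|\psi\|+\ell\Big(1+\frac{\|P\|^{1/2}}\beta\Big)\|z\|,\qquad\|\dot\xi\|\le\epsilon\|\psi\|+\|P\|^{1/2}\big(\|A\|\|z\|+\epsilon\|H\|\|\psi\|\big).$$
Both expressions are bounded by multiples of $\sqrt{\mathcal D}$. Thus (8) holds with a constant $c\in(0,1]$ that depends only on the quantities listed in Theorem 2.

If $\nabla Z(\xi)$ vanishes at some time, then $Z$ has reached its minimum, and (9) shows that $\xi$ is constant afterwards. Before that time, Lemma 5 applies with $d=p+1$ and $\xi^\star=(u^\star,0)$. As $z(0)=0$, the first claim follows with $K=32/\sqrt c$.

### Proof of Theorem 2: Exponentially Small Gains

Let $\varphi_t$ be the flow of $-\epsilon\nabla V$, which is nonexpansive by convexity. For $g$ uniformly distributed in the unit ball $\mathbb B\subset\mathbb R^p$, define
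$$\mathcal W(u):=\mathbb E\,\sup_{t\ge0}\langle g,\varphi_t(u)-u^\star\rangle .$$
This function is 1-Lipschitz and satisfies $0\le\mathcal W(u)\le\|u-u^\star\|$.

Fix $u$ and put $a_t:=\varphi_t(u)-u$. By convexity, $\|\varphi_h(u)-\varphi_t(u)\|$ is non-increasing in $h\in[0,t]$. Hence
$$\langle a_h,a_t\rangle\ge\|a_h\|^2/2\qquad(0\le h\le t). \tag{10}$$
Let $\mathcal C$ be the closed convex cone generated by the $a_t$, let $\mathcal C^\circ$ be its polar, and put $\mathcal K:=\mathcal C^\circ\cap\mathbb B$. By (10), $-\mathcal C\subset\mathcal C^\circ$. Every vector is the sum of its projections onto $\mathcal C$ and $\mathcal C^\circ$, so $\mathbb B\subset\mathcal K-\mathcal K$. The Rogers–Shephard inequality [14] states that $\operatorname{vol}(\mathcal K-\mathcal K)\le\binom{2p}p\operatorname{vol}\mathcal K$ for every convex body $\mathcal K\subset\mathbb R^p$. It follows that $\operatorname{vol}\mathcal K\ge4^{-p}\operatorname{vol}\mathbb B$.

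If $a_h\ne0$, the set $\frac12(\mathcal K-a_h/\|a_h\|)\subset\mathbb B$ therefore has probability at least $8^{-p}$. For $g$ in this set, (10) gives $\langle g,a_t\rangle\le-\|a_h\|/4$ for all $t\ge h$. For any other $g$, restricting the supremum to $t\ge h$ cannot increase it. With $\kappa:=8^{-p}/4$, we conclude that
$$\mathcal W(\varphi_h(u))\le\mathcal W(u)-\kappa\|\varphi_h(u)-u\| . \tag{11}$$

Now write (2) as $\dot u=-\epsilon\nabla V(u)+v$, where $\|v\|\le\epsilon\ell\|z\|$. Since $u(t+h)=\varphi_h(u(t))+hv(t)+o(h)$, inequality (11) gives
$$\tfrac d{dt}\mathcal W(u)\le-\kappa\epsilon\|\nabla V(u)\|+\|v\|\le-\kappa\|\dot u\|+2\|v\|$$
for almost all $t$. Put $r_0:=\|u(0)-u^\star\|$ and $\mathcal I:=\int_0^t\|v\|$. Integration yields $\kappa\int_0^t\|\dot u\|\le r_0+2\mathcal I$.

On the other hand, $z(t)=-\int_0^te^{A(t-s)}H\dot u(s)\,ds$. If $\epsilon\ell\tau\le\kappa/3$, then
$$\mathcal I\le\epsilon\ell\tau\int_0^t\|\dot u\|\le(r_0+2\mathcal I)/3,$$
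and so $\mathcal I\le r_0$. By convexity, $\|u-u^\star\|$ grows at rate at most $\|v\|$. Hence $\|u(t)-u^\star\|\le2r_0$, which completes the proof of Theorem 2. ∎

## IV. Application to First-Order Actuators

Consider $p$ identical lags, $\dot x=u-x$. These are the turbine-governor equations of [1] at nominal frequency and with unit time constants. With $P=I/2$ we have $H=I$, $\epsilon^\star=1/\ell$, $\sigma=\tau=1$ and $\delta=\theta$.

**Corollary.** *For this plant and fixed $\ell$, the following hold.*

1. *For every fixed $\theta\in(0,1)$, we have $\log_2\ln\ln\Gamma=p+O(\log p)$ as $p\to\infty$.*
2. *If $\theta\le8^{-p}/12$, then $\Gamma\le2$.*
3. *If $p$ is sufficiently large and $2^{-p/6}\le\theta<1$, then $\ln\Gamma\ge2^{2^{p/11}}$.*

*Proof.* For fixed $\theta$, we have $k=O(\log p)$ and $m=p-O(\log p)$ in Theorem 1, while $K$ in Theorem 2 is independent of $p$. This gives the first claim. The second is part of Theorem 2. For the third, $2k\le0.905p+O(\log p)$, so $m\ge0.095p-O(\log p)$, and we apply (3). ∎

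For $p=54$ and $\theta=1/2$, Theorem 1 has $k=22$ and $m=4$. It gives $\ln\Gamma\ge0.6^{11}\cdot2^{16}>237$, and hence $\Gamma>10^{100}$.

**Remark 1.** The overshoot concerns the input. By (9), the steady-state cost never exceeds its initial value when $z(0)=0$. A strongly convex $V$ that produces an overshoot $G$ must therefore have condition number at least $G^2$.

**Remark 2.** Joint convexity, as in (a), and a prescribed smoothness constant, as in (b), together exclude the effect. Indeed, let $\Psi$ be convex with an $L$-Lipschitz gradient, and put $g:=\nabla_z\Psi(0,u^\star)$. Then
$$\Psi(z,u)\ge V(u^\star)+\langle g,z\rangle\ge\Psi(z,u^\star)-\tfrac L2\|z\|^2 .$$
Convexity in $u$ now gives $\frac d{dt}\|u-u^\star\|^2\le\epsilon L\|z\|^2$. We bound $\int\|z\|^2$ by (9) and use $V(u(0))-V(u^\star)\le\frac L2\|u(0)-u^\star\|^2$. For any plant satisfying Assumption 1, with $\theta<1$ and $z(0)=0$, the result is
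$$\frac{\|u(t)-u^\star\|^2}{\|u(0)-u^\star\|^2}\le1+\frac{\theta}{2(1-\sqrt\theta)}\,\frac{L^2}{\ell^2}.$$
This covers the quadratically penalized dispatch problem of [1] when the generation cost has a Lipschitz gradient. Theorem 1 shows that neither of the two additional hypotheses suffices alone.

## V. Conclusions

For convex steady-state costs and a plant that starts at steady state, the gain condition of [1] implies an overshoot bound that is uniform over the costs. Already for first-order lags, the best such bound is $\exp\exp(2^{p+O(\log p)})$ at any fixed fraction of the certified gain. A useful transient guarantee for these plants needs either more information about the cost or a gain that is exponentially small in $p$. We have not determined the base of this exponential. Our bounds place it between $2^{1/6}$ and $8$.
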